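\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hf}{\mathcal{H}_f}
\newcommand{\PP}{\mathrm{P}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\proj}{proj}

\title{\bf Necessary and Sufficient Conditions for Nonincrease Along
Constrained Differential Inclusions Without Boundary Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
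Maghenem, Melis, and Sanfelice used a proximal inequality to characterize the
lower semicontinuous functions that do not increase along $\dot x\in F(x)$,
$x\in C\subset\R^n$. They require a locally Lipschitz $F$ and two boundary
assumptions, one of which makes the constraint locally inactive. We extend
their equivalence by imposing the same inequality on each member of a
decomposition of $C$. Extra regularity of the function is needed only on a
singular set, which is empty when $C$ is closed and their assumptions hold.
For every semialgebraic or o-minimal system, all three assumptions are removed
and the decomposition is obtained from the data in $n+1$ steps. If, moreover,
$C$ is closed and $F$ is locally Lipschitz, the singular set has codimension at
least two. It follows that nonincrease of a continuous semialgebraic function
along a semialgebraic constrained inclusion is decidable. For arbitrary locally
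Lipschitz $F$, we treat all but countably many sublevel sets of any continuous
constraint function. Two examples show that neither of our conditions on the
singular set can be omitted.
\end{abstract}

\section{Introduction}

\subsection{Background}

Lyapunov and barrier arguments rely on knowing that a function $B$ cannot
increase along solutions, without having to compute those solutions. For an
unconstrained locally Lipschitz inclusion and a lower semicontinuous $B$, this
property is equivalent to an inequality between the velocities and the proximal
subgradients of $B$ \cite[Chapter 4]{CLSW}. The flows of a hybrid system
\cite{GST}, however, are governed by a constrained inclusion
\begin{equation}\label{eq:sys}
\Hf:\qquad \dot x\in F(x),\qquad x\in C\subset\R^n .
\end{equation}
Maghenem, Melis, and Sanfelice \cite[Theorem 1]{MMS} carried the equivalence
over to \eqref{eq:sys} under two assumptions on $\partial C$, recalled below as
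(M1) and (M2). They asked whether these assumptions can be weakened and whether
they are needed.

\subsection{Motivation}

When $C$ is closed and $F$ is locally Lipschitz, (M2) makes $C$ locally
invariant near each point from which flow is possible. Near such a point the
constraint excludes no trajectory. This fails in very simple models. For a mass
above a floor,
\begin{equation}\label{eq:mass}
\dot x_1=x_2,\qquad \dot x_2\in[-1,1],\qquad x_1\ge0,
\end{equation}
both (M1) and (M2) are violated at the origin. We therefore look for a test
that remains exact when no compatibility between $F$ and $\partial C$ is
assumed.

\subsection{Contributions}

We keep the inequality of \cite{MMS} and change the sets on which it is
imposed. We single out a set $M_0\subset C$ of regular points, on which $B$
need only be lower semicontinuous. The remaining starting points of nontrivial
solutions form the singular set $\Sigma$. Three cases are treated.
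\begin{itemize}
\item When $\Sigma\cap C$ is covered by countably many sets with Lipschitz
tangential dynamics, Theorem \ref{thm:main} gives an exact test. It applies to
every lower semicontinuous $B$ that is continuous at the points of $\Sigma$ and
locally Lipschitz along the covering sets. For closed $C$, the equivalence in
\cite[Theorem 1]{MMS} falls under the case $\Sigma=\emptyset$.

\item When $C$ and $F$ are definable in an o-minimal structure, Theorem
\ref{thm:tame} shows that such a cover always exists, and constructs it. No
boundary, controllability, or Lipschitz assumption is placed on the system. If
$F$ is locally Lipschitz, then $\dim(C\setminus M_0)\le n-2$. Corollary
\ref{cor:dec} derives a decision procedure.

\item When $F$ is any locally Lipschitz map and $C=\{g\le\lambda\}$ with $g$
continuous, Theorem \ref{thm:gen} shows that, for all but countably many
$\lambda$, no cover is needed and continuity of $B$ at the points of $\Sigma$
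is enough.
\end{itemize}
We do not characterize nonincrease for all lower semicontinuous functions and
all systems. Example \ref{ex:jump} shows that no test based only on the tangent
and normal cones to the epigraph can do so, and that the bound $n-2$ is
attained. Example \ref{ex:cantor} shows that continuity of $B$ alone does not
make our test sufficient, even for Lipschitz semialgebraic systems.

\medskip\noindent
\textbf{Notations and preliminaries.}
We write $\mathbb B$ for the closed unit ball, $|x|_S$ for the distance from
$x$ to $S$, and $\proj_K$ for the projection onto a nonempty compact convex set
$K$. The contingent and Clarke tangent cones to $S$ at $x$ are $T_S(x)$ and
$\widehat T_S(x)$. The proximal normal cone $N^P_S(x)$ consists of the vectors
$p$ such that, for some $\sigma>0$, $\langle p,y-x\rangle\le\sigma|y-x|^2$ for
all $y\in S$. It is convex and lies in the polar of $T_S(x)$. All three cones
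depend only on the part of $S$ near $x$. A set-valued map $G$ is Lipschitz on
$S$ if, for some $L$, $G(y)\subset G(z)+L|y-z|\mathbb B$ for all $y,z\in S$.
Empty values are allowed, so such a map is empty either everywhere or nowhere
on $S$. We set $D_+u(t):=\liminf_{h\downarrow0}(u(t+h)-u(t))/h$. The word
\emph{definable} refers to a fixed o-minimal structure on the real field
\cite{vdD}, for instance the semialgebraic sets. The standard facts
(K1)--(K3) and (O1)--(O4) that we use are stated in the Appendix.

\section{Constrained Differential Inclusions}

As in \cite{MMS}, a \emph{solution} to $\Hf$ is a locally absolutely continuous
function $\phi$, defined on an interval $\dom\phi\subset\R_{\ge0}$ containing
$0$, such that $\phi(0)\in\cl C$, $\phi(t)\in C$ in the interior of $\dom\phi$,
and $\dot\phi(t)\in F(\phi(t))$ almost everywhere. It is \emph{nontrivial} if
$\dom\phi\ne\{0\}$. We denote by $\tilde C$ the set of initial points of
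nontrivial solutions. The next assumption is in force throughout.

\begin{assumption}\label{as:F}
The map $F:\R^n\rightrightarrows\R^n$ is upper semicontinuous with nonempty
compact convex values, and $B:\R^n\to\R$ is lower semicontinuous.
\end{assumption}

For $S\subset\R^n$ and $x\in S$, let
\[
F_S(x):=F(x)\cap T_S(x),\qquad E_S:=\epi B\cap(S\times\R).
\]

\begin{remark}\label{rem:quot}
Let $\phi$ be a solution with $\phi(t)\in S$ and $\phi(t+h_k)\in S$, where
$h_k\downarrow0$. The quotient $v_k:=(\phi(t+h_k)-\phi(t))/h_k$ is an average
of $\dot\phi$, so it lies in the compact set $\co F(\phi([t,t+h_k]))$. By
Assumption \ref{as:F}, the sequence $(v_k)$ is bounded and its cluster points
belong to $F_S(\phi(t))$. In particular, a solution with values in $S$
satisfies $\dot\phi\in F_S(\phi)$ almost everywhere.
\end{remark}

\section{Problem Statement and Existing Solutions}

\begin{problem}[\cite{MMS}]
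Characterize the following property by infinitesimal conditions on $(C,F,B)$:
\begin{itemize}
\item[$(\star)$] $B\circ\phi$ is nonincreasing for each solution $\phi$ to $\Hf$.
\end{itemize}
\end{problem}

Given $S\subset\R^n$ and $x\in S$, consider the inequality
\begin{equation}\label{eq:prox}
\langle\zeta,v\rangle\le0\qquad
\forall(\zeta,\alpha)\in N^P_{E_S}(x,B(x)),\quad\forall v\in F_S(x).
\end{equation}
We say that $\PP(S)$ holds if \eqref{eq:prox} holds at every $x\in S$. This
condition passes to relatively open subsets of $S$.

The following are the closest existing results.
\begin{itemize}
\item According to \cite[Theorem 1]{MMS}, $(\star)$ is equivalent to
\eqref{eq:prox} with $S=C$ at all $x\in\tilde C$, provided that $F$ is locally
Lipschitz and that, for each $x\in\partial C\cap\tilde C$,
\begin{enumerate}[label=(M\arabic*)]
\item each $v\in F_C(x)$ is the value at $x$ of a continuous selection of $F_C$
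defined on a neighborhood of $x$ in $\partial C$;
\item $F(y)\subset T_C(y)$ for all $y\in\partial C$ near $x$.
\end{enumerate}
For the related problem of invariance of a closed set, a characterization under
assumptions on how that set meets $\partial C$ is given in \cite{Rey}.

\item Under inward or outward pointing conditions, constrained trajectories can
be approximated by interior ones \cite{Son,FP}. We use this idea in case (R2)
below.

\item Imposing one inequality on each stratum is an idea from Hamilton--Jacobi
theory \cite{BH,BW,HZ,HWZ}, where a stratification adapted to the dynamics is
part of the hypotheses. Barnard and Wolenski \cite{BW} require strata with
proximally smooth, relatively wedged closures, and dynamics that are Lipschitz
up to the boundary of each stratum. Hermosilla and Zidani \cite{HZ}, whose
conditions are the closest to ours, require local controllability on the strata
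where chattering may occur. In return, they need no continuity of the function,
so neither result contains the other.

\item Kamalapurkar, Dixon, and Teel \cite{KDT} discard infeasible velocities by
means of auxiliary regular functions, and obtain sufficient conditions for
locally Lipschitz $B$.

\item For single-valued polynomial vector fields, invariance of semialgebraic
sets under semialgebraic constraints is decidable through higher-order Lie
derivatives \cite{LZZ}. That method relies on the analyticity of solutions,
which is not available for inclusions.
\end{itemize}

\section{Challenges Without Boundary Qualifications}

A single point can destroy the necessity of the condition in \cite{MMS}.

\begin{example}[{\cite[Example 1]{MMS}}]\label{ex:MMS}
Let $C=\R\times\{0\}$ and $F(x)=\co\{(1,0),(-\cos x_1^2,\sin x_1^2)\}$. Then
$F_C(x)=\{(1,0)\}$ except on the discrete set where $x_1^2\in2\pi\mathbb Z$.
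The function $B(x)=-x_1$ satisfies $(\star)$, but it violates \eqref{eq:prox}
with $S=C$ at the origin, where $(-1,0)\in F_C(0)$.
\end{example}

The obstacle to sufficiency is that a constraint can turn Lipschitz dynamics
into merely continuous ones. Let $C_0\subset\R^m$ be closed and let
$f:C_0\to\R^m$ be continuous with $|f|\le K$. In $\R^{m+1}$, set
\begin{equation}\label{eq:lift}
C:=C_0\times\{0\},\qquad
F(z,\sigma):=\co\bigl\{(v,|(z,v)|_{\gph f}):|v|\le K\bigr\}.
\end{equation}
The map $F$ is Lipschitz with compact convex values, and it is semialgebraic if
$f$ is. For $z\in C_0$, the only element of $F(z,0)$ whose last coordinate
vanishes is $(f(z),0)$. Hence the solutions to $\Hf$ are those to
$\dot z=f(z)$, $z\in C_0$.

\begin{example}\label{ex:jump}
Apply \eqref{eq:lift} to $C_0=\R^2$ and
$f(x_1,x_2)=(1,\min\{1,\sqrt{|x_2|}\})$. Consider the lower semicontinuous
semialgebraic functions on $\R^3$
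\[
B_0(x):=2\sqrt{\max\{x_2,0\}}-x_1,\qquad
B_1(x):=\begin{cases}B_0(x)&\text{if }x_2\le0,\\
B_0(x)+1&\text{if }x_2>0.\end{cases}
\]
Along a solution, $x_2$ is nondecreasing, and $B_0$ has a nonpositive
derivative both while $x_2\le0$ and while $x_2>0$. So $B_0$ satisfies
$(\star)$. The function $B_1$ does not, since it jumps from $0$ to $1$ along
the solution $(t,t^2/4,0)$, $t\in[0,1]$.

Nevertheless, the cones $T_{E_C}(x,B(x))$ and $N^P_{E_C}(x,B(x))$ are the same
for $B=B_0$ and $B=B_1$ at every $x\in C$. This is clear if $x_2\ne0$. Suppose
that $x_2=0$, denote the epigraph variable by $r$, and put $s:=r+x_1$. Near
$(x,B(x))$, the two sets $E_C$ are
\[
\{x_3=0,\ s\ge0,\ x_2\le s^2/4\}\quad\text{and}\quad
\{x_3=0,\ s\ge0,\ x_2\le0\}.
\]
The second set is the contingent cone to both. Its polar is generated by the
gradients of the smooth constraints, which are proximal normals. So this polar
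is the proximal normal cone to both sets.

Thus no condition that depends on $B$ only through these cones characterizes
$(\star)$ for this Lipschitz semialgebraic system.
\end{example}

Some restriction on $B$ is therefore unavoidable for such tests. Our aim is to
confine it to a small set.

\section{Main Results}

\subsection{When the Singular Set Is Covered by Countably Many Pieces}

We begin with a local form of the classical proximal argument for strong
invariance \cite[Chapter 4]{CLSW}.

\begin{lemma}\label{lem:track}
Let $U$ be open and let $S\subset U$ be closed in $U$. Let $\phi:[0,T]\to U$ be
absolutely continuous with $\phi(0)\in S$. Suppose that, for some $L$ and
almost all $t$,
\begin{equation}\label{eq:track}
|\dot\phi(t)|_{F_S(y)}\le L|\phi(t)-y|\qquad\forall y\in S.
\end{equation}
Then $\phi([0,T])\subset S$. If $\PP(S)$ holds, then also
$B(\phi(t))\le B(\phi(0))$ on $[0,T]$.
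\end{lemma}

\begin{proof}
The condition $\PP(S)$ always holds for $B\equiv0$. So it is enough to assume
$\PP(S)$ and show that $z(t):=(\phi(t),B(\phi(0)))$ stays in $E_S$. Since $E_S$
is closed in $U\times\R$, there is a largest $t_0$ with
$z([0,t_0])\subset E_S$. Suppose that $t_0<T$.

For $t>t_0$ close to $t_0$, the point $z(t)$ has a nearest point $(y,r)$ in
$E_S$. The vector $p:=z(t)-(y,r)$ satisfies
$2\langle p,e-(y,r)\rangle\le|e-(y,r)|^2$ for all $e\in E_S$. Replacing $e$ by
$e+(0,r-B(y))\in E_S$ shows that $p\in N^P_{E_S}(y,B(y))$. Hence
$\langle\phi(t)-y,v\rangle\le0$ for all $v\in F_S(y)$.

The function $\delta:=|z|^2_{E_S}$ is absolutely continuous, and
$\delta(s)\le|z(s)-(y,r)|^2$ with equality at $s=t$. For almost all such $t$,
\eqref{eq:track} therefore gives
\[
\dot\delta(t)=2\langle\phi(t)-y,\dot\phi(t)\rangle
\le2L|\phi(t)-y|^2\le2L\delta(t).
\]
By Gronwall's inequality, $\delta$ vanishes on a right neighborhood of $t_0$.
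This contradicts the choice of $t_0$.
\end{proof}

For necessity we use the following observation.

\begin{remark}\label{rem:nec}
Suppose that $\psi(t)=x+tv+o(t)$ takes values in $S$ and that
$B(\psi(t))\le B(x)$. Then $(\psi(t),B(x))\in E_S$, so
$(v,0)\in T_{E_S}(x,B(x))$. Hence the inequality in \eqref{eq:prox} holds for
this $v$.
\end{remark}

\begin{definition}[Piece]
A set $M\subset C$ is a \emph{piece} if each of its points has an open
neighborhood $U$ such that $M\cap U$ is closed in $U$ and $F_M$ is Lipschitz on
$M\cap U$.
\end{definition}

\begin{lemma}\label{lem:piece}
Let $M$ be a piece.
\begin{enumerate}
\item For each $x\in M$ there exist $\tau,c>0$ such that, for each
$v\in F_M(x)$, some solution $\psi:[0,\tau]\to M$ satisfies
$|\psi(t)-x-tv|\le ct^2$.
\item $\PP(M)$ holds if and only if $B$ is nonincreasing along every solution
with values in $M$.
\end{enumerate}
\end{lemma}

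\begin{proof}
By the Lipschitz property and (K1), $F_M(y)=F(y)\cap\widehat T_M(y)$ on $M$, so
these sets are compact and convex. Choose $\rho,L,K>0$ such that
$M\cap(x+2\rho\mathbb B)$ is compact and $F_M$ is $L$-Lipschitz and bounded by
$K$ on it. For $v\in F_M(x)$, the field $w(y):=\proj_{F_M(y)}(v)$ is continuous
on this set, is tangent to $M$, and satisfies $|w(y)-v|\le L|y-x|$. By (K3) and
continuation, $\dot\psi=w(\psi)$ has a solution in $M$ that starts at $x$ and
is defined on $[0,\rho/K]$. It satisfies $|\dot\psi(t)-v|\le LKt$, which proves
item 1.

The ``if'' part of item 2 follows from item 1 and Remark \ref{rem:nec}.
Conversely, assume $\PP(M)$ and let $\phi$ be a solution in $M$. By Remark
\ref{rem:quot}, $\phi(t+\cdot)$ satisfies \eqref{eq:track} for a short time,
with $S=M\cap U$ and $U$ a small neighborhood of $\phi(t)$. Lemma
\ref{lem:track} gives $D_+(B\circ\phi)(t)\le0$ for every $t<\sup\dom\phi$.
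Lemma \ref{lem:dini} in the Appendix completes the proof.
\end{proof}

Next, we describe the points at which $B$ needs no further regularity.

\begin{definition}[Regular point]\label{def:reg}
A point $x\in C$ is \emph{regular} if it has an open neighborhood $U$ such that
$C\cap U$ is closed in $U$, $F$ is Lipschitz on $U$, and one of the following
holds:
\begin{enumerate}[label=(R\arabic*)]
\item $F(y)\subset T_C(y)$ for all $y\in C\cap U$;
\item $T_C(y)=\widehat T_C(y)$ and $F(y)\cap\inte T_C(y)\ne\emptyset$ for all
$y\in C\cap U$;
\item $\partial C\cap U$ is a piece, and $F_C(y)\subset T_{\partial C}(y)$ for
all $y\in\partial C\cap U$.
\end{enumerate}
The set of regular points, which is relatively open in $C$, is denoted by
$M_0$. The \emph{singular set} is $\Sigma:=\tilde C\setminus M_0$.
\end{definition}

In (R1) the constraint is inactive. In (R2) some velocity points strictly
inward. In (R3) every admissible velocity on the boundary is tangent to the
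boundary.

\begin{lemma}\label{lem:reg}
Let $x\in M_0$.
\begin{enumerate}
\item The vectors $v\in F_C(x)$ for which some nontrivial solution satisfies
$\psi(t)=x+tv+o(t)$ are dense in $F_C(x)$.
\item If $\PP(M_0)$ holds, then every solution $\phi$ from $x$ satisfies
$B(\phi(t))\le B(x)$ for all small $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a bounded $U$ as in Definition \ref{def:reg}, let $L$ be a Lipschitz
constant of $F$ on $U$, and put $S:=C\cap U\subset M_0$. We shrink $U$ when
needed and consider arcs only while they remain in $U$. For $v\in F(x)$,
Peano's theorem gives a $C^1$ arc $\psi_v$ with $\psi_v(0)=x$ and
$\dot\psi_v=\proj_{F(\psi_v)}(v)$. It satisfies
$|\dot\psi_v(t)-v|\le L|\psi_v(t)-x|$.

\emph{Case (R1).} Here $F_S=F$ on $S$, so both $\psi_v$ and $\phi$ satisfy
\eqref{eq:track}. Both items follow from Lemma \ref{lem:track}.

\emph{Case (R2).} Let $v\in F(x)\cap\inte T_C(x)$. By convexity, such vectors
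are dense in $F_C(x)$. By (K2), after shrinking $U$, there is $\delta>0$ such
that $L\operatorname{diam}U<\delta/2$ and
\begin{equation}\label{eq:cone}
y+sw\in\inte C\qquad\text{whenever }y\in S,\ 0<s\le\delta,\ |w-v|<\delta .
\end{equation}
For $y\in S$, the vector $w:=\proj_{F(y)}(\dot\psi_v(t))$ satisfies
$|w-\dot\psi_v(t)|\le L|\psi_v(t)-y|$. Hence $|w-v|<\delta$, and $w\in F_S(y)$
by \eqref{eq:cone}. So $\psi_v$ satisfies \eqref{eq:track}. By Lemma
\ref{lem:track} it is a solution to $\Hf$, which proves item 1. Under
$\PP(M_0)$, the same lemma gives $B(\psi_v(\epsilon))\le B(x)$ for small
$\epsilon>0$.

For item 2, let $\phi_\epsilon$ solve the Carath\'eodory equation
$\dot\xi=\proj_{F(\xi)}(\dot\phi(t))$ with $\xi(0)=\psi_v(\epsilon)$. Choose
$\tau>0$ such that $(e^{L\tau}-1)|v|<\delta$ and such that, for all small
$\epsilon$, both $\phi$ and $\phi_\epsilon$ are defined and lie in $U$ on
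$[0,\tau]$. This is possible because $F$ is bounded on $U$. The difference
$d:=\phi_\epsilon-\phi$ satisfies $|\dot d|\le L|d|$, so
\[
|d(t)-d(0)|\le(e^{L\tau}-1)|d(0)|,\qquad d(0)=\epsilon v+o(\epsilon).
\]
For small $\epsilon$, it follows that $|d(t)/\epsilon-v|<\delta$ on $[0,\tau]$.
By \eqref{eq:cone} with $y=\phi(t)$ and $s=\epsilon$, the arc $\phi_\epsilon$
stays in the open set $U\cap\inte C$. Lemma \ref{lem:track} on this set gives
$B(\phi_\epsilon(t))\le B(\psi_v(\epsilon))\le B(x)$. Now let $\epsilon\to0$
and use the lower semicontinuity of $B$.

\emph{Case (R3).} Interior points fall under (R1), so let
$x\in M:=\partial C\cap U$. We may assume that $F_M$ is $L$-Lipschitz on $M$.
Since $F_C=F_M$ on $M$, item 1 follows from Lemma \ref{lem:piece}.

Put $D:=U\setminus\inte C$. We claim that $F(y)\subset T_D(y)$ on $D$. The
points of $D\setminus M$ are interior to $D$. Let $y\in M$ and $v\in F(y)$. If
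$v\in T_C(y)$, then $v\in T_M(y)\subset T_D(y)$. Otherwise $y+hv\notin C$ for
small $h>0$, and again $v\in T_D(y)$. This proves the claim.

By Lemma \ref{lem:track} applied to $D$, the solution $\phi$ stays in
$D\cap C=M$. Hence $\dot\phi\in F_M(\phi)$ almost everywhere. Since $F_S=F_M$
on $M$ and $F_S=F$ on $S\setminus M$, the Lipschitz properties of $F_M$ and $F$
yield \eqref{eq:track} for all $y\in S$. Lemma \ref{lem:track} gives item 2.
\end{proof}

We replace (M1), (M2), and the Lipschitz continuity of $F$ by the following
assumption. Section \ref{sec:tame} shows that it holds automatically for
definable data.

\begin{assumption}\label{as:cover}
The set $\Sigma\cap C$ is covered by a countable, possibly finite or empty,
family of pieces $M_1,M_2,\dots$
\end{assumption}

Our test is
\begin{equation}\label{eq:test}
\PP(M_i)\quad\text{holds for every }i\ge0 .
\end{equation}
The conditions on $B$ are:
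\begin{enumerate}[label=(B\arabic*)]
\item the restriction of $B$ to $\cl C$ is continuous at each point of $\Sigma$;
\item for each $i\ge1$, the restriction of $B$ to $M_i$ is locally Lipschitz.
\end{enumerate}
There is no need to know $\tilde C$ in order to check Assumption
\ref{as:cover} or (B1), since one may use the larger set $\cl C\setminus M_0$
in place of $\Sigma$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:F} and \ref{as:cover} hold. Then:
\begin{enumerate}
\item $(\star)$ $\Rightarrow$ \eqref{eq:test}.
\item \eqref{eq:test} $+$ {\rm(B1)} $+$ {\rm(B2)} $\Rightarrow$ $(\star)$.
\end{enumerate}
Hence $(\star)\Leftrightarrow\eqref{eq:test}$ for every $B$ that satisfies
{\rm(B1)} and {\rm(B2)}.
\end{theorem}

\begin{proof}
Assume $(\star)$. Lemma \ref{lem:reg} and Remark \ref{rem:nec} give the
inequality in $\PP(M_0)$ for a dense set of velocities, hence for all of them.
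Lemma \ref{lem:piece} gives $\PP(M_i)$ for $i\ge1$. This proves item 1.

For item 2, let $\phi$ be a solution and let $a<b$ belong to $\dom\phi$. The
function $u:=B\circ\phi$ is lower semicontinuous. For $i\ge1$, put
$Z_i:=\phi^{-1}(M_i)$. Let $N$ be the set of $t\in[a,b)$ such that
$\phi(t)\in\Sigma$ and such that either $t=0$ or $t$ is a point of some $Z_i$
that is isolated from the right in $Z_i$. A subset of $\R$ has only countably
many points that are isolated from the right, so $N$ is countable. Fix
$t\in[a,b)$ and put $x:=\phi(t)\in\tilde C$. There are three possibilities.
\begin{itemize}
\item If $x\in M_0$, then $D_+u(t)\le0$ by Lemma \ref{lem:reg}.
\item If $t\in N$, then $u$ is right continuous at $t$ by (B1).
\item If $x\in\Sigma$ and $t\notin N$, then $t$ is interior to $\dom\phi$, so
$x\in C$. Hence $x\in M_i$ for some $i\ge1$, and there are $h_k\downarrow0$
with $\phi(t+h_k)\in M_i$. Let $v_k:=(\phi(t+h_k)-x)/h_k$. By Remark
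\ref{rem:quot}, $F_{M_i}(x)\ne\emptyset$ and
$\eta_k:=|v_k|_{F_{M_i}(x)}\to0$. Apply Lemma \ref{lem:piece} to the projection
of $v_k$ onto $F_{M_i}(x)$. For large $k$, this gives a solution $\psi_k$ in
$M_i$ from $x$ such that
\begin{equation}\label{eq:err}
B(\psi_k(h_k))\le B(x),\qquad
|\phi(t+h_k)-\psi_k(h_k)|\le h_k\eta_k+ch_k^2 .
\end{equation}
Both $\phi(t+h_k)$ and $\psi_k(h_k)$ lie in $M_i$ and tend to $x$. So (B2)
gives $u(t+h_k)\le u(t)+o(h_k)$, and $D_+u(t)\le0$.
\end{itemize}
Lemma \ref{lem:dini} now yields $u(b)\le u(a)$.
\end{proof}

\begin{remark}
Let $C$ be closed, let $F$ be locally Lipschitz, and assume (M2). Then (R1)
holds at each point of $\tilde C$, so $\Sigma=\emptyset$ and no pieces are
needed. By Lemma \ref{lem:reg}, $F_C$ is empty on $M_0\setminus\tilde C$. Thus
\eqref{eq:test} is exactly the condition of \cite[Theorem 1]{MMS}, and we
recover the equivalence stated there without using (M1).

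Closedness is not listed among the hypotheses in \cite{MMS}, but it cannot
simply be dropped. Take $C=\R\setminus\{1/k:k=1,2,\dots\}$ and
$F\equiv[-1,1]$, and let $B$ equal $1$ on $(0,\infty)$ and $0$ elsewhere. Then
(M1), (M2), and $(\star)$ hold, while \eqref{eq:prox} with $S=C$ fails at
$0\in\tilde C$.
\end{remark}

\begin{remark}
The proof does not restrict how often a solution passes from one piece to
another, and the switching times may form a Cantor set. Condition (B1) is used
only to obtain $\liminf_{h\downarrow0}B(\phi(h))\le B(\phi(0))$ for nontrivial
solutions starting in $\Sigma$. This weaker property is itself necessary for
$(\star)$.
\end{remark}

In Example \ref{ex:MMS}, (R3) holds off the discrete exceptional set. That set
is a piece, on which \eqref{eq:prox} is trivial because its tangent cones are
$\{0\}$. So Theorem \ref{thm:main} applies, and it certifies $B(x)=-x_1$.

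\subsection{When $C$ and $F$ Are Definable}\label{sec:tame}

The pieces can be generated from the data. Put $A_1:=C\setminus M_0$ and, for
$i\ge1$,
\begin{equation}\label{eq:algo}
\begin{aligned}
M_i&:=\{x\in A_i:\ A_i\cap U\text{ is a piece for some open ball }U\ni x\},\\
A_{i+1}&:=A_i\setminus M_i .
\end{aligned}
\end{equation}
Each $M_i$ is relatively open in $A_i$, and is therefore a piece. The
construction involves neither the solutions nor $B$.

\begin{theorem}\label{thm:tame}
Let Assumption \ref{as:F} hold, let $C$ and $F$ be definable, and let the sets
$M_i$ be given by \eqref{eq:algo}. Then:
\begin{enumerate}
\item The sets $M_0,\dots,M_n$ are definable and partition $C$. In particular,
Assumption \ref{as:cover} holds.
\item If $F$ is locally Lipschitz, then $\dim(C\setminus M_0)\le n-2$.
\item If {\rm(B1)} holds and the restrictions of $B$ to $M_1,\dots,M_n$ are
locally Lipschitz or definable, then $(\star)\Leftrightarrow\eqref{eq:test}$.
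\item If $C$ and $F$ are semialgebraic, there is $\gamma\in(0,1)$, depending
only on $(C,F)$, such that the equivalence also holds whenever {\rm(B1)} holds
and these restrictions are locally $\gamma$-H\"older.
\end{enumerate}
In particular, \eqref{eq:test} characterizes $(\star)$ for every locally
Lipschitz $B$ and for every continuous definable $B$.
\end{theorem}

\begin{proof}
1. In Definition \ref{def:reg}, one may take $U$ to be a ball. Then $M_0$ and
the sets in \eqref{eq:algo} are described by first-order formulas in $C$ and
$\gph F$, so they are definable.

Suppose that $\dim A_1=n$. Lemma \ref{lem:generic} in the Appendix, with
$A=A'=A_1$, gives a nonempty open subset of $A_1$ on which $F$ is Lipschitz.
Its points satisfy (R1), which is impossible. So $\dim A_1\le n-1$.

Suppose next that $A_i\ne\emptyset$ and $\dim A_{i+1}=\dim A_i$. The same
lemma, with $A=A_i$ and $A'=A_{i+1}$, gives a point of $A_{i+1}\cap M_i$, which
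is also impossible. Hence the dimension drops at each step, and
$A_{n+1}=\emptyset$.

\smallskip
2. Interior points of $C$ are now regular, so $A_1\subset\partial C$, and
$\dim\partial C\le n-1$ by (O2). Suppose that $\dim A_1=n-1$. Lemma
\ref{lem:generic}, with $A=\partial C$ and $A'=A_1$, gives an open set $U$ such
that $M:=\partial C\cap U$ is a nonempty $C^1$ hypersurface, is contained in
$A_1$, and is a piece. Since $M\subset C$, the set $C\cap U$ is closed in $U$.

Shrink $U$ so that $F$ is Lipschitz on it and $M$ divides it into two connected
sides. Neither side meets $\partial C$, so each is contained in $C$ or disjoint
from $C$. They are not both contained in $C$, because $M\subset\partial C$. If
neither is, then $C\cap U=M$ and (R3) holds. If exactly one is, then for
$y\in M$ the cone $T_C(y)=\widehat T_C(y)$ is a half-space bounded by $T_M(y)$.
If $F(y)$ misses the interior of this half-space for all $y\in M$, then (R3)
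holds. Otherwise, by continuity of $F$ and of the normal to $M$, (R2) holds
near some $y\in M$. In every case $M$ contains a regular point, contradicting
$M\subset A_1$.

\smallskip
3. By Theorem \ref{thm:main}, only sufficiency in the presence of definable
restrictions remains to be proved. Assume \eqref{eq:test}, and let $B$ be
definable on $M_i$. Run \eqref{eq:algo} starting from $M_i$, with the added
requirement that $B$ be Lipschitz on the part of the current set that lies in
$U$. By the last assertion of Lemma \ref{lem:generic}, the dimension again
drops at each step. Thus $M_i$ is a finite union of pieces $M_{ij}$, on each of
which $B$ is locally Lipschitz.

By Lemma \ref{lem:piece}, $B$ is nonincreasing along solutions in $M_i$, hence
along solutions in $M_{ij}$. The same lemma then gives $\PP(M_{ij})$. Theorem
\ref{thm:main}, applied to the refined family, yields $(\star)$.

\smallskip
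4. For $i\ge1$, $x\in M_i$ with $F_{M_i}(x)\ne\emptyset$, and $h\in(0,1)$, let
\[
\eta(x,h):=\sup\bigl\{|v|_{F_{M_i}(x)}:\
v\in\co F(x+\sqrt h\,\mathbb B),\ x+hv\in M_i\bigr\},
\]
with $\sup\emptyset:=0$. This function is semialgebraic. As in Remark
\ref{rem:quot}, $\eta(x,h)\to0$ as $h\downarrow0$ for each fixed $x$.

The graphs of the functions $\eta(x,\cdot)$ have empty interior and are fibers
of a single semialgebraic set. So each lies in the zero set of a nonzero
polynomial in $(h,\eta)$ of degree at most $m$, where $m\ge1$ does not depend
on $x$. Either $\eta(x,\cdot)$ vanishes near $0$, or its Puiseux expansion
gives $\eta(x,h)\sim c_xh^q$ with $c_x,q>0$. In the latter case, two distinct
monomials of the polynomial must have the same order in $h$, which forces
$q\ge1/m$. Thus $\eta(x,h)=O(h^{1/m})$ for each $x$.

In the proof of Theorem \ref{thm:main}, we have $\eta_k\le\eta(x,h_k)$ for
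large $k$, because $\phi$ is locally Lipschitz. So the distance in
\eqref{eq:err} is $O(h_k^{1+1/m})$. If $m/(m+1)<\gamma<1$, its $\gamma$-th
power is $o(h_k)$, and the rest of that proof is unchanged.
\end{proof}

\begin{corollary}\label{cor:dec}
There is an algorithm that decides $(\star)$ for all semialgebraic $C$, $F$,
and $B$ that are defined over $\mathbb Q$ and satisfy Assumption \ref{as:F} and
{\rm(B1)}. This includes every continuous such $B$. In any semialgebraic family
of triples satisfying Assumption \ref{as:F} and {\rm(B1)}, the parameters for
which $(\star)$ holds form a semialgebraic set.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:tame}, $(\star)$ is equivalent to the conjunction of
$\PP(M_0),\dots,\PP(M_n)$. This is a first-order sentence in $C$, $\gph F$, and
$\gph B$ whose form depends only on $n$. Both claims follow from effective
quantifier elimination over the reals \cite{BPR}.
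\end{proof}

\begin{corollary}\label{cor:plane}
Under Assumption \ref{as:F}, let $C\subset\R^2$ be closed and definable, and
let $F$ be locally Lipschitz and definable. Then $C\setminus M_0$ is finite. If
$B$ is continuous at these finitely many points, then $(\star)$ holds if and
only if \eqref{eq:prox} holds with $S=C$ at all other points of $C$.
\end{corollary}

\begin{proof}
Apply items 2 and 3 of Theorem \ref{thm:tame}. On a finite set, both (B2) and
\eqref{eq:prox} are trivial.
\end{proof}

For the system \eqref{eq:mass}, boundary points with $x_2>0$ satisfy (R1), and
those with $x_2<0$ satisfy (R3). So the origin is the only point at which $B$
has to be continuous.

\begin{remark}
Condition (B1) cannot be omitted. In Example \ref{ex:jump}, the points of $C$
with $x_2\ne0$ satisfy (R3). Hence the pieces \eqref{eq:algo} lie in the
$x_1$-axis, where $B_0=B_1=-x_1$. Since $B_0$ satisfies \eqref{eq:test}, the
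function $B_1$ satisfies \eqref{eq:test} and (B2), but not $(\star)$. From each
point of the axis, $B_1$ jumps upward along some solution. By Lemma
\ref{lem:reg}, $\Sigma$ is therefore the whole axis, and $\dim\Sigma=n-2$.
\end{remark}

The next example shows that (B2) cannot be omitted either. It consists of a
compact semialgebraic $C$, a Lipschitz semialgebraic $F$, and a continuous $B$
that satisfies $\PP(M_0)$ and $\PP(M)$ for \emph{every} piece $M$, but violates
$(\star)$. The system crosses each gap of a Cantor set by a finite sequence of
moves that do not increase $B$, and it can cross all the gaps in finite time.

\begin{example}\label{ex:cantor}
\emph{A discrete system.} Let $\beta:[0,1]\to[0,1]$ be the Cantor function of
the set obtained by repeatedly removing middle three-fifths. It is continuous
and nondecreasing, and
\[
\beta(u/5)=\beta(u)/2,\qquad\beta((4+u)/5)=(1+\beta(u))/2 .
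\]
Let $\omega$ be its modulus of continuity and let $\kappa:=\log2/\log5$. For
$a,s\ge0$ with $a+s\le1$, let $\Omega(a,s)$ be the maximum minus the minimum of
$u\mapsto\beta(a+su)-s^\kappa\beta(u)$ on $[0,1]$. Then $\Omega$ is continuous
and $\Omega(0,1)=0$. The two identities above, together with
$\beta(1/5)=\beta(4/5)$, give
\begin{equation}\label{eq:osc}
\max\bigl\{\Omega(a,\tfrac s5),\ \Omega(a+\tfrac{4s}5,\tfrac s5),\
\beta(a+\tfrac{4s}5)-\beta(a+\tfrac s5)\bigr\}\le\Omega(a,s).
\end{equation}
Let $X\subset\R^4$ consist of the points $[y,r,a,s]:=(y,r,ra,rs)$, with
$y,r\in[0,1]$ and $(a,s)$ as above. Since $\omega(0)=0$, the function
\[
b[y,r,a,s]:=\beta(y)+\min\{\Omega(a,s),\omega(r)\}
\]
is well defined and continuous on $X$. Let $\mathcal E\subset X\times X$ be the
compact semialgebraic set of the following moves $p\to q$:
\begin{enumerate}[label=(\roman*)]
\item $[y,0,0,1]\to[y,r,0,1]$;
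\item $[y,r,a,s]\to[y,r,a,s/5]$ and $[y,r,a,s]\to[y,r,a+4s/5,s/5]$;
\item $[a+s/5,r,a,s]\to[a+4s/5,0,a,s]$, provided that $s\le r$.
\end{enumerate}
Every move satisfies $b(q)\le b(p)$. For (i) this follows from
$\Omega(0,1)=0$, and for (ii) from \eqref{eq:osc}. For (iii), the increment of
$\beta$ is at most $\Omega(a,s)$ by \eqref{eq:osc}, and it is at most
$\omega(r)$ because $s\le r$.

\emph{The flow.} For $(p,q)\in\mathcal E$, $\ell:=|q-p|$, and
$\theta\in[0,1]$, put
\[
z_{pq}(\theta):=\bigl(p+\theta(q-p),\ \ell\theta(1-\theta)(1,\theta,p,q)\bigr)
\in\R^4\times\R^{10}.
\]
The union $C_0$ of these arcs is compact and semialgebraic, and it contains
$X_0:=X\times\{0\}$. On $C_0\setminus X_0$, the parameters $p,q,\theta$ are
ratios of coordinates. Let $f:=0$ on $X_0$ and
\[
f(z_{pq}(\theta)):=\sqrt{\theta(1-\theta)/\ell}\;z_{pq}'(\theta)
\qquad\text{on }C_0\setminus X_0 .
\]
Since $|z'_{pq}|\le c\ell$ for a constant $c$, we have
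$|f|\le c\sqrt{\ell\theta(1-\theta)}$. So $f$ is continuous and semialgebraic.
If $\ell>0$, the choice $\theta(t)=\sin^2(t/(2\sqrt\ell))$ gives a solution
that performs the move $p\to q$ in time $\pi\sqrt\ell$.

Define $(C,F)$ by \eqref{eq:lift}, identify $C$ with $C_0$, and set
$B(z_{pq}(\theta)):=(1-\theta)b(p)+\theta b(q)$. This is well defined. It is
continuous because $C_0$ is a quotient of the compact space
$\mathcal E\times[0,1]$. Extend $B$ continuously to $\R^{15}$.

\emph{The test holds.} Let $\phi$ be a nontrivial solution in a piece $M$.
Since $F_M\subset\{(f,0)\}$, and $F_M$ is nonempty near each point of $\phi$,
the restriction of $f$ to $M$ is Lipschitz near each such point. If $\phi$
meets $X_0$, where $f=0$, it is therefore constant by Gronwall's inequality.
Otherwise $p$ and $q$ are constant along $\phi$, and $\theta$ increases. In
both cases $B\circ\phi$ is nonincreasing, so $\PP(M)$ holds by Lemma
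\ref{lem:piece}. As $C$ has empty interior, (R2) never holds and
$\partial C=C$. Hence $M_0$ is itself a piece, and $\PP(M_0)$ holds as well.

\emph{Property $(\star)$ fails.} Let $[a,a+s]$, with $s=5^{-k}$, be one of the
$2^k$ intervals of generation $k\ge0$ of the Cantor set, and let
$J=(a+s/5,a+4s/5)$ be its gap. Take $y=\inf J$ and $r=s$. One move of type (i),
$k$ moves of type (ii), and one move of type (iii) lead from $(\inf J)e_1$ to
$(\sup J)e_1$, where $e_1$ is the first basis vector. Each of these moves has
$0<\ell\le2s$. So the corresponding solution $\phi_J$ takes a time
$\tau_J\le(k+2)\pi\sqrt{2\cdot5^{-k}}$. Because $2<\sqrt5$, the sum
$T:=\sum_J\tau_J$ is finite.

Let $t_J$ be the sum of $\tau_{J'}$ over the gaps $J'$ to the left of $J$. The
intervals $I_J:=(t_J,t_J+\tau_J)$ are disjoint, and their union has full
measure in $[0,T]$. Let $\phi$ be the Lipschitz arc with $\phi(0)=0$ and
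$\dot\phi=\dot\phi_J(\cdot-t_J)$ on each $I_J$. The Cantor set is null, so the
gaps to the left of $J$ have total length $\inf J$. Hence
$\phi(t_J)=(\inf J)e_1$, and $\phi=\phi_J(\cdot-t_J)$ on $I_J$. Since $C$ is
closed, $\phi$ is a solution. It ends at $\phi(T)=e_1$, so
$B(\phi(0))=0$ and $B(\phi(T))=1$.
\end{example}

\subsection{When $C$ Is a Generic Sublevel Set}

The behavior in Example \ref{ex:cantor} is exceptional in the following sense,
which requires neither definability nor Assumption \ref{as:cover}.

\begin{theorem}\label{thm:gen}
Let Assumption \ref{as:F} hold with $F$ locally Lipschitz, and let
$g:\R^n\to\R$ be continuous. There is a countable set $\Lambda\subset\R$,
depending only on $F$ and $g$, with the following property. If
$C=\{g\le\lambda\}$ with $\lambda\notin\Lambda$ and $B$ satisfies {\rm(B1)},
then $(\star)\Leftrightarrow\PP(M_0)$.
\end{theorem}

\begin{proof}
For rational $T>0$, let $\mathcal S_T$ be the set of solutions on $[0,T]$ to
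the unconstrained inclusion, with the uniform metric. Put
$\Gamma(\phi):=\max_{[0,T]}g\circ\phi$. Let $\Lambda$ be the set of values
taken by $\Gamma$ at its local minimizers on the spaces $\mathcal S_T$. This
set is countable by a classical argument: each such value is the infimum of
$\Gamma$ over a member of a countable base of some $\mathcal S_T$.

Necessity follows from Lemma \ref{lem:reg} and Remark \ref{rem:nec}. For
sufficiency, assume $\PP(M_0)$. Let $\phi$ be a solution to $\Hf$ with
$\phi(0)\in\Sigma$, and let $T>0$ be a rational number in $\dom\phi$. The
restriction of $\phi$ to $[0,T]$ either has $\Gamma<\lambda$, or has
$\Gamma=\lambda$ and is not a local minimizer. In both cases it is a uniform
limit of arcs $\phi_k\in\mathcal S_T$ with $\Gamma(\phi_k)<\lambda$. These arcs
lie in $\inte C$, which is a piece and an open subset of $M_0$. By lower
semicontinuity, Lemma \ref{lem:piece}, and (B1),
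\[
B(\phi(T))\le\liminf_k B(\phi_k(T))\le\liminf_k B(\phi_k(0))=B(\phi(0)).
\]
Hence, along any solution, $D_+(B\circ\phi)(t)\le0$ at each nonfinal time $t$
with $\phi(t)\in\Sigma$. Lemma \ref{lem:reg} gives the same inequality when
$\phi(t)\in M_0$, and Lemma \ref{lem:dini} yields $(\star)$.
\end{proof}

Taking for $g$ the distance to an arbitrary nonempty closed set $K$, we see
that the theorem applies to all but countably many of the sets
$K+\lambda\mathbb B$.

\section{Conclusion}

Imposed on the sets $M_0,M_1,\dots$, the proximal inequality of \cite{MMS}
characterizes nonincrease without (M1), (M2), or Lipschitz continuity of $F$,
provided that $B$ is regular enough on the singular set. For definable systems
at most $n+1$ sets are needed, and they are determined by the data. If such a
system has a closed constraint set and locally Lipschitz dynamics, the extra
conditions on $B$ concern only a set of codimension at least two, and neither
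condition can be omitted. We have not determined the best H\"older exponent in
Theorem \ref{thm:tame}, nor the least dimension in which the behavior of
Example \ref{ex:cantor} occurs. Corollary \ref{cor:plane} excludes it in the
plane.

\appendix
\section{Supporting Results}

Let $S\subset\R^n$ be locally closed and let $x\in S$. We use the following
facts.
\begin{enumerate}[label=(K\arabic*)]
\item $\widehat T_S(x)$ is a closed convex cone contained in $T_S(x)$, and it
equals $\liminf_{S\ni y\to x}T_S(y)$ \cite[Theorem 6.26]{RW}.
\item If $v\in\inte\widehat T_S(x)$, there is $\delta>0$ such that $y+sw\in S$
whenever $y\in S$, $|y-x|\le\delta$, $0\le s\le\delta$, and $|w-v|\le\delta$
\cite[Theorem 6.36]{RW}.
\item (Nagumo) If $w:S\to\R^n$ is continuous and $w(y)\in T_S(y)$ on $S$, then
$\dot\psi=w(\psi)$, $\psi(0)=x$, has a solution in $S$ on some interval
$[0,\tau]$ with $\tau>0$ \cite[Chapter 1]{Aub}.
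\end{enumerate}

The next properties of o-minimal structures are in
\cite[Chapters 3, 4, 6, 7]{vdD}.
\begin{enumerate}[label=(O\arabic*)]
\item A definable set is a finite disjoint union of definable $C^1$ cells,
which can be chosen so that a given definable function is $C^1$ on each. A cell
of dimension $d$ is the graph of a $C^1$ map over an open subset of a
coordinate $d$-plane. In particular, definable sets with empty interior are
null, and definable maps on open sets are differentiable almost everywhere.
\item If $A$ is nonempty and definable, then $\dim(\cl A\setminus A)<\dim A$
and $\dim\partial A<n$.
\item A definable set-valued map with nonempty values has a definable
selection.
\item For a definable family of real functions on intervals, there is an
integer $m$ such that each function is monotone on each of the intervals left
after removing at most $m$ points.
\end{enumerate}

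The following lemma is a version of Dini's classical monotonicity criterion.

\begin{lemma}\label{lem:dini}
Let $u:[a,b]\to\R$ be lower semicontinuous and let $N\subset[a,b)$ be
countable. Suppose that $D_+u\le0$ on $[a,b)\setminus N$ and that
$\liminf_{h\downarrow0}u(t+h)\le u(t)$ for $t\in N$. Then $u(b)\le u(a)$.
\end{lemma}

\begin{proof}
Write $N=\{t_1,t_2,\dots\}$ and put $\sigma(t):=t-a+\sum_{j:\,t_j<t}2^{-j}$.
Fix $\epsilon>0$, let $I:=\{t:u(t)\le u(a)+\epsilon\sigma(t)\}$, and let
$s:=\sup I$. Then $s\in I$, since $u$ is lower semicontinuous and $\sigma$ is
increasing. Suppose that $s<b$. For some $h>0$ we have
$u(s+h)\le u(s)+\epsilon h$ if $s\notin N$, and
$u(s+h)\le u(s)+\epsilon2^{-j}$ if $s=t_j$. In both cases $s+h\in I$, a
contradiction. So $b\in I$, and we let $\epsilon\to0$.
\end{proof}

Generic Lipschitz continuity of tame set-valued maps is known from the work of
Ioffe \cite{Iof} and of Daniilidis and Pang \cite{DP}. We give a direct proof
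of the form needed here.

\begin{lemma}\label{lem:generic}
Let $F$ be definable, and let $A'\subset A$ be nonempty definable sets of the
same dimension $d$. There is an open set $U$ such that $A\cap U$ is a nonempty
$d$-dimensional $C^1$ submanifold contained in $A'$, and $F_A$ is Lipschitz on
$A\cap U$. If the restriction of $B$ to $A$ is definable, we may also require
$B$ to be Lipschitz on $A\cap U$.
\end{lemma}

\begin{proof}
By (O1), $A'$ contains a $d$-dimensional $C^1$ cell $D$. If $B$ is definable on
$A$, we choose $D$ so that $B$ is $C^1$ on it. By (O2), the set
$D\cap\cl(A\setminus D)$ has dimension less than $d$. So $A$ coincides with $D$
near some point of $D$. This settles the case $d=0$.

For $d\ge1$, parametrize a small part of $D$ near that point by a definable
bi-Lipschitz $C^1$ graph map $\chi$ on a bounded open box $Q\subset\R^d$. The
map $G:=F_A\circ\chi$ is definable and bounded. Its graph is closed in
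$Q\times\R^n$, because the tangent spaces of $D$ vary continuously. It suffices
to find a ball on which $G$ is Lipschitz. If $G$ is empty at some point, it is
empty nearby, and we are done. Otherwise, put
\[
\mu(x):=\sup_{v\in G(x)}\ \limsup_{y\to x}\frac{|v|_{G(y)}}{|y-x|}
\in[0,\infty].
\]

We claim that $\{\mu\le k\}$ contains a ball for some real $k>0$. Suppose not.
Then each of these definable sets is null. By (O3), there is a definable
selection $v(x,k)\in G(x)$ on $Q\times(0,\infty)$ for which the above upper
limit exceeds $k$ whenever $\mu(x)>k$. Since
$|v(x,k)|_{G(y)}\le|v(y,k)-v(x,k)|$, for each $k$ we obtain
$\|D_xv(x,k)\|\ge k$ for almost all $x$. On the other hand, $v$ is bounded.
By (O4), the variation of each component of $v(\cdot,k)$ along a segment
parallel to a coordinate axis is bounded independently of the segment and of
$k$. By Fubini's theorem, $\int_Q\|D_xv(x,k)\|\,dx$ is bounded independently of
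$k$. This contradiction proves the claim.

Let $x$ and $y$ lie in a ball on which $\mu\le k$, and let $w\in G(x)$. The
function
\[
u(t):=|w|_{G(x+t(y-x))}-kt|y-x|
\]
is lower semicontinuous on $[0,1]$, because $G$ is bounded with closed graph.
Applying the bound $\mu\le k$ to a point of $G(x+t(y-x))$ nearest to $w$ gives
$D_+u(t)\le0$. By Lemma \ref{lem:dini}, $u(1)\le u(0)=0$, that is,
$|w|_{G(y)}\le k|y-x|$.
\end{proof}

\end{document}
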